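# On the Topological Characterization of Graphs with Omnicontrollable Subdivisions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A graph is omnicontrollable if its Laplacian dynamics can be controlled from any single vertex, that is, if no Laplacian eigenvector has a zero entry. A path has this property only when its order is a power of two. We determine, for every other topological type, which large orders admit an omnicontrollable graph. Let $G$ be a connected unweighted graph that is neither a path nor a cycle. If $G$ has no pendant cycle, then a positive proportion of its subdivisions are omnicontrollable. They occur in every sufficiently large order, except that only even orders occur when $G$ consists of parallel paths between two vertices. If $G$ has $\ell\ge1$ pendant cycles, then no subdivision is omnicontrollable, but a positive proportion need exactly $\ell$ leaders, which is the least possible number. For spiders with three legs we give an exact criterion in terms of greatest common divisors. It follows that an omnicontrollable tree on $N$ vertices exists if and only if $N\notin\{3,5,6\}$.

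**Keywords:** controllability, leader location, multi-agent system, subdivision, unlikely intersections

## 1 Introduction

A central aim in the study of multi-agent systems is to read the number and the location of the leaders from the shape of the communication graph. For graphs assembled from paths, the known answers depend both on how the paths are joined and on the arithmetic of their lengths. This paper separates the two influences. We determine which obstacles to controllability are forced by the way the paths are joined, and we show that a suitable choice of lengths removes all the others at once.

### 1.1 Literature Review

The leader–follower problem goes back to Tanner [2]. A set of leaders controls a graph exactly when no Laplacian eigenvector vanishes on it [3]. Dai, Yu and Xie [1] therefore studied the minimal supports of eigenvectors, which they call minimal perfect critical vertex sets. They found all such sets for a path, and those that lie in two pendant paths with a common end. The best possible situation is that the whole vertex set is the only one, so that every choice of leaders succeeds. This is called omnicontrollability in [1], following [4], and perfect controllability in [5], where small examples are designed and checked numerically.

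Paths and cycles are completely understood [6, 1]. A cycle is never omnicontrollable, and a path is omnicontrollable exactly when its order is a power of two. Leader selection has also been studied for multi-chain graphs [7], starlike trees [8] and $k$-distant trees [9]. We know of no earlier result that decides, for an arbitrary way of joining paths, whether some choice of lengths gives an omnicontrollable graph.

More is known when real parameters are available; see [10] for generic edge weights. On a metric graph other than a circle, generic real edge lengths give a simple spectrum [11]. Berkolaiko and Liu [12] showed that the eigenfunctions are then generically nonzero at the vertices, unless they are supported on a loop. Alon [13] strengthened this, using the Kurasov–Sarnak factorization of the secular polynomial. These are the closest predecessors of our results, and loops and bundles of parallel edges are exceptional there too.

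Their arguments do not apply to unweighted graphs. Integer lengths cannot be perturbed and are never rationally independent. Moreover, every inserted vertex is one more place where no eigenvector may vanish. In fact the property is not generic: only about 39% of the spiders with three legs have it (Corollary 2).

Our main result, Theorem 3, says that for a fixed way of joining the paths and a sufficiently large order, there are just three obstructions to omnicontrollability apart from the cycle itself:

- a pendant cycle;
- a single path whose order is not a power of two;
- parallel paths between two vertices, with odd total order.

The proof uses the scattering description of eigenfunctions from quantum graph theory [14], and theorems of Bombieri–Masser–Zannier [15] and Laurent [17]. The use of [15] to control common roots of sparse polynomials follows [18, 16]. Conjugating a root of unity to its negative or its square is a device from [19], and our sieve is of Ekedahl's type [20]. The main new steps are Theorem 1, which handles all vertices of the long paths simultaneously, and Lemmas 4 and 5, which remove the congruence obstructions.

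### 1.2 Notations and Preliminary Results

Let $G$ be a connected, unweighted, simple graph with Laplacian $\mathbf L$. Given the leaders, the states $\mathbf x$ of the followers $F$ obey
$$\dot{\mathbf x}=-\mathbf L_{F\to F}\,\mathbf x-\mathbf L_{F\to\overline F}\,\mathbf u,$$
where the subscripts select rows and columns. An eigenvector always means an eigenvector of $\mathbf L$. Complex entries are allowed, which does not change the possible supports. A *minimal perfect critical vertex set* (MPCVS) is an inclusion-minimal support of an eigenvector.

**Proposition 1** ([3, 1]). *A leader set makes $G$ controllable if and only if it meets every MPCVS. In particular, $G$ is omnicontrollable if and only if no eigenvector has a zero entry.*

**Proposition 2** ([6, 1]). *The path on $N$ vertices is omnicontrollable if and only if $N$ is a power of two.*

For $\mathbf a\in\mathbb Z^k$, write $z^{\mathbf a}=(z^{a_1},\dots,z^{a_k})$. A *torsion coset* of $(\mathbb C^\times)^k$ is the translate of a subtorus by a point whose coordinates are roots of unity.

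**Proposition 3** ([15, Theorem 4.1]; see also [16, Theorem 2.2]). *Let $Q_1,Q_2\in\overline{\mathbb Q}[w_1,\dots,w_k]$ be coprime. There is a finite set of nonzero integer vectors with the following property. If $z\in\mathbb C^\times$ is not a root of unity and $Q_1(z^{\mathbf a})=Q_2(z^{\mathbf a})=0$, then $\mathbf a$ is orthogonal to one of these vectors.*

**Proposition 4** ([17]). *Let $Z\subset(\mathbb C^\times)^k$ be Zariski closed. The points of $Z$ whose coordinates are roots of unity are covered by finitely many torsion cosets contained in $Z$.*

Hyperplanes are affine throughout. We write an eigenvalue as
$$\lambda=2-z-z^{-1}$$
and call $z$ a *parameter* of its eigenvectors. It is a nonzero algebraic integer. For $\lambda\le4$ we have $z=e^{\pm i\theta}$, where $\theta$ is the eigenangle of [1].

Section 2 treats the parameters that are not roots of unity. Section 3 treats the roots of unity and proves the main theorems. Section 4 solves the case of three-legged spiders exactly, and Section 5 concludes.

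## 2 Eigenvectors of Subdivided Graphs

### 2.1 Three Definitions

**Definition 1 (skeleton).** A *skeleton* is a connected multigraph $H$ with edge set $E$, $|E|=m\ge1$, and no vertex of degree 2. Loops are allowed and count twice in the degree $d_v$. For a *length vector* $\mathbf n\in\mathbb Z_{>0}^E$, the graph $H(\mathbf n)$ is obtained by replacing each edge $e$ by a path with $n_e$ edges. The *order* of $\mathbf n$ is the number of vertices of $H(\mathbf n)$, namely $|V(H)|+\sum_e(n_e-1)$. A *subdivision* of $H$ is a graph $H(\mathbf n)$ that is simple. A *bundle* is a skeleton consisting of $m\ge3$ parallel edges between two vertices.

Every connected graph with at least one edge, other than a cycle, is a subdivision of a unique skeleton. Paths have skeleton $K_2$. The loops of the skeleton correspond to the *pendant cycles* of the graph, which are the cycles with exactly one vertex of degree greater than 2.

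Unless stated otherwise, $H$ is a fixed skeleton with $m\ge2$. Implied constants depend only on $H$. Proportions of subdivisions are counted by length vectors.

**Definition 2 (loop vector).** Let $e$ be a loop, and let $z\ne\pm1$ satisfy $z^{n_e}=1$. The *loop vector* of $e$ and $z$ has the entry $z^j-z^{-j}$ at the $j$th vertex of the cycle that replaces $e$, counted from the vertex of attachment. Its other entries are zero.

A loop vector is an eigenvector with parameter $z$, and every pendant cycle carries one.

**Definition 3 (clean length vector).** A length vector $\mathbf n$ is *clean* if all $n_e\ge4$ and every eigenvector of $H(\mathbf n)$ with a zero entry is a linear combination of loop vectors.

If $H$ has no loop and $\mathbf n$ is clean, then $H(\mathbf n)$ is omnicontrollable.

### 2.2 Spectral Properties

The parameter $z=1$ gives only constant eigenvectors. The next lemma disposes of $z=-1$.

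**Lemma 1.** *If all $n_e\ge4$, then 4 is not an eigenvalue of $H(\mathbf n)$.*

**Proof.** Along each path, an eigenvector $\mathbf y$ for the eigenvalue 4 equals $(-1)^j$ times an affine function of $j$. It is therefore determined by its values on $V(H)$. The equation at $u\in V(H)$ becomes
$$(2d_u-4)\,y(u)=\sum_{e=uv}\frac{y(u)-(-1)^{n_e}y(v)}{n_e},$$
where the sum has $d_u$ terms. Choosing $u\in V(H)$ with $|y(u)|$ maximal gives $|2d_u-4|\le d_u/2$. This is false for $d_u\ne2$. ∎

Now let $z\neq0,\pm1$ be an algebraic integer, and put $x_e=z^{n_e}$. Each edge $e$ has two half-edges $h$ and $\bar h$, one at each end. Suppose that $\mathbf y$ satisfies the eigenvalue equation at the inner vertices of the path replacing $e$. Its value at distance $j$ from the end $h$ is then
$$\alpha_hz^j+\alpha_{\bar h}z^{n_e-j}\qquad(0\le j\le n_e)\tag{1}$$
for unique *amplitudes* $\alpha_h,\alpha_{\bar h}$. Put $\beta_h=x_e\alpha_{\bar h}$. The value at $j=0$ minus the value at $j=1$ is
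$$J_h=(1-z)(\alpha_h-\beta_h/z).$$
The conditions at $v\in V(H)$ are
$$\alpha_h+\beta_h=y(v)\quad\text{for all }h\text{ at }v,\qquad\sum_{h\text{ at }v}J_h=\lambda\,y(v).\tag{2}$$
Eliminating the $\alpha_h$ turns the last condition into $(1+(d_v-1)z)\,y(v)=(1+z)\sum\beta_h$. The coefficient on the left is nonzero, because $z$ is an algebraic integer and $d_v\neq2$. Set
$$c_v=\frac{1+z}{1+(d_v-1)z},\qquad\rho_v=c_v-1=\frac{(2-d_v)z}{1+(d_v-1)z}.\tag{3}$$

Define two symmetric matrices indexed by the half-edges. The matrix $\Theta$ has one diagonal block for each vertex $v$, with entries $\rho_v$ on the diagonal and $c_v$ off it. The matrix $X$ has $X_{h\bar h}=x_e$ and is zero elsewhere. Then (2) says that $\boldsymbol\alpha=\Theta X\boldsymbol\alpha$. So the eigenspace with parameter $z$ is identified with $\ker(I-\Theta X)$.

We also need a second form of (2). Put
$$T(w)=\frac{w-1}{w+1}=1-\frac{2}{1+w}.$$
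Suppose that $d$ half-edges satisfy (2) with common value $Y$, and that $\beta_i=A_i\alpha_i$ for each of them. Then (2) is equivalent to
$$\alpha_i(1+A_i)=Y\quad(1\le i\le d),\qquad\sum_i\alpha_i(A_i-1)=(d-2)T(z)Y.\tag{4}$$
If at most one $A_i$ equals $-1$, then $Y=0$ forces all $\alpha_i=0$. If $Y\ne0$, then no $\alpha_i$ is zero, no $A_i$ is $-1$, and
$$\sum_iT(A_i)=(d-2)T(z).\tag{5}$$

Next regard $z$ and $\mathbf x=(x_e)$ as independent variables, and set
$$\Phi(z,\mathbf x)=\det(I-\Theta X).$$
This lies in the ring $\mathcal R$ obtained from $\overline{\mathbb Q}[z,\mathbf x]$ by inverting the variables and all $1+(d_v-1)z$. It is a polynomial of degree at most 2 in each $x_e$, and $\Phi(z,\mathbf 0)=1$. Hence the only irreducible factors of its numerator or denominator that are free of $\mathbf x$ are among the $1+(d_v-1)z$.

A *main factor* is an irreducible factor, in $\overline{\mathbb Q}[z,\mathbf x]$, of the numerator of $\Phi$ that involves $\mathbf x$ and is not proportional to $1-x_e$ for a loop $e$.

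Fix an edge $e$ with half-edges $h,\bar h$ at $u,v$. Let $\mathbf x'$ denote the variables $x_f$ with $f\ne e$. Split $\Theta$ into blocks according to $\{h,\bar h\}$ and the remaining half-edges, and let $X'$ be the block of $X$ on the latter. Put
$$D=\det(I-\Theta_{22}X'),\qquad\begin{pmatrix}r&\tau\\ \tau&r'\end{pmatrix}=\Theta_{11}+\Theta_{12}X'(I-\Theta_{22}X')^{-1}\Theta_{21}.$$
The elements $D,Dr,Dr',D\tau$ lie in $\mathcal R$ and do not involve $x_e$. Taking a Schur complement gives
$$\Phi=D\,\big((1-\tau x_e)^2-rr'x_e^2\big).\tag{6}$$
At a point where $D\neq0$, a solution $\boldsymbol\alpha$ is determined by $\alpha_h$ and $\alpha_{\bar h}$, and these satisfy
$$(1-\tau x_e)\alpha_h=rx_e\alpha_{\bar h},\qquad(1-\tau x_e)\alpha_{\bar h}=r'x_e\alpha_h.\tag{7}$$

Let $\mathbb K$ be an algebraic closure of $\overline{\mathbb Q}(z)$. We expand $r,r',\tau$ in $\mathbb K[[\mathbf x']]$. The constant terms of $r$ and $r'$ are $\rho_u$ and $\rho_v$, which are nonzero. Let $f\ne e$ be an edge at $u$, and set all variables of $\mathbf x'$ other than $x_f$ to zero. The geometric series gives
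$$r=\begin{cases}\rho_u+2c_u^2\,x_f+\cdots&\text{if }f\text{ is a loop},\\ \rho_u+c_u^2\rho_w\,x_f^2+\cdots&\text{if }f=uw,\ w\ne u.\end{cases}\tag{8}$$
If $u\ne v$, the same specialization gives
$$\begin{aligned}&\tau=c_uc_v\,x_f+\cdots&&\text{if }f\text{ joins }u\text{ and }v,\\&\tau=0,\quad r'=\rho_v&&\text{otherwise}.\end{aligned}\tag{9}$$
If $u=v$, the two rows of $\Theta_{12}$ agree, so $r=r'=\tau-1$ and
$$\Phi=D\,(1-x_e)\big(1-(2r+1)x_e\big).\tag{10}$$
In particular, $1-x_e$ divides $\Phi$ exactly once for each loop $e$.

**Lemma 2.** *Let $\mathbf y$ be an eigenvector of $H(\mathbf n)$ with parameter $z\ne\pm1$. Then a main factor vanishes at $(z,z^{\mathbf n})$, or $\mathbf y$ is a linear combination of loop vectors with parameter $z$.*

**Proof.** Suppose that no main factor vanishes there, and let $k$ be the number of loops with $z^{n_e}=1$. The polynomial $\det(I-s\Theta X)=\Phi(z,sz^{\mathbf n})$ vanishes to order exactly $k$ at $s=1$. So the eigenspace has dimension at most $k$. It contains $k$ independent loop vectors, which therefore span it. ∎

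**Lemma 3.** *Every main factor $Q$ involves every variable $x_e$. As a polynomial in $x_e$, it has a root $\xi\in\mathbb K[[\mathbf x']]$ with nonzero constant term. If $e=uv$ is not a loop, then $\xi(\mathbf 0)^2=1/(\rho_u\rho_v)$.*

**Proof.** Suppose that $Q$ involves $x_e$. By (6) and (10), it has a root $\xi$ with
$$1/\xi=\tau\pm\sqrt{rr'}\quad(u\ne v),\qquad1/\xi=2r+1\quad(u=v).$$
These are power series with the nonzero constant terms $\pm\sqrt{\rho_u\rho_v}$ and $2\rho_u+1$.

Let $f\neq e$ share a vertex with $e$, say $u$. We claim that $\xi$ depends on $x_f$. If $e$ is a loop, or if $f$ does not join $u$ and $v$, this follows directly from (8) and (9). In the remaining case $\tau$ has a term linear in $x_f$, while $\sqrt{rr'}$ has none. This proves the claim.

Since $Q$ is irreducible, $\xi$ is a simple root. If $Q$ did not involve $x_f$, then differentiating $Q|_{x_e=\xi}=0$ would give $\partial\xi/\partial x_f=0$. So $Q$ involves $x_f$. The lemma follows because $H$ is connected. ∎

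### 2.3 Zeros When the Parameter Is Not a Root of Unity

**Theorem 1.** *There are finitely many hyperplanes, depending only on $H$, such that the following holds for every length vector $\mathbf n$ outside them. If an eigenvector of $H(\mathbf n)$ vanishes at a vertex, and its parameter is not a root of unity, then $H$ is a bundle and that vertex is the midpoint of one of its $m$ paths.*

**Proof.** Let $z$ be the parameter. By Lemma 2, a main factor $Q$ vanishes at $(z,z^{\mathbf n})$. Clearing denominators and applying Proposition 3 to the exponent vector $(1,\mathbf n)$ gives the following principle.

(∗) *If $\Psi\in\mathcal R$ is fixed and is not divisible by $Q$, then $\Psi(z,z^{\mathbf n})=0$ confines $\mathbf n$ to finitely many hyperplanes.*

We apply (∗) only to finitely many pairs $(Q,\Psi)$, all determined by $H$.

Let the zero lie on the path replacing $e=uv$, at distance $j$ from $u$, where $0\le j\le n_e$. Put $i=2j-n_e$. By Lemma 3, $Q$ divides none of $D,Dr,Dr'$, so we may assume that they are nonzero at $(z,z^{\mathbf n})$. Then $(\alpha_h,\alpha_{\bar h})\ne(0,0)$, and (1) gives
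$$\alpha_{\bar h}=-z^i\alpha_h\ne0.\tag{11}$$

If $e$ is a loop, then $x_e\ne1$, and the equality of the two end values in (1) gives $\alpha_h=\alpha_{\bar h}$. Hence $z^i=-1$. If an end of $e$ is a leaf, say $u$, then $\alpha_h=zx_e\alpha_{\bar h}$, and hence $z^{2j+1}=-1$. Both conclusions are impossible. Thus $u\ne v$ and $d_u,d_v\ge3$.

By (7) we have $r\alpha_{\bar h}^2=r'\alpha_h^2$. With (11), this gives $z^{2i}r=r'$ at $(z,z^{\mathbf n})$. Introduce a new variable $w$. The numerator of $wDr-Dr'$ is nonzero and does not involve $x_e$, so it is coprime to $Q$. Both vanish at $(z,z^{\mathbf n},z^{2i})$. By Proposition 3,
$$k_0+\mathbf k\cdot\mathbf n+2ik_*=0\tag{12}$$
for one of finitely many nonzero integer vectors $(k_0,\mathbf k,k_*)$. This finite set does not depend on $j$.

If $k_*=0$, then (12) places $\mathbf n$ on one of finitely many hyperplanes. So assume that $k_*>0$. Then
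$$\Psi=(Dr')^{k_*}z^{k_0}\mathbf x^{\mathbf k}-(Dr)^{k_*}$$
vanishes at $(z,z^{\mathbf n})$. By (∗), we may assume that $Q$ divides $\Psi$. Substituting the root $\xi$ of Lemma 3 gives the identity
$$(r'/r)^{k_*}\,z^{k_0}\,\xi^{k_e}\prod_{f\ne e}x_f^{k_f}=1,\tag{13}$$
in which $z$ and $\mathbf x'$ are variables.

The series $r,r',\xi$ have nonzero constant terms, so $k_f=0$ for all $f\ne e$. Squaring the constant terms in (13) gives
$$\rho_v^{\,2k_*-k_e}\,\rho_u^{-2k_*-k_e}\,z^{2k_0}=1.$$
By (3), the only zero or pole of $\rho_v$ in $\mathbb C^\times$ is a simple pole at $-1/(d_v-1)$, and similarly for $\rho_u$. If $d_u\ne d_v$, then the exponents of $\rho_u$ and $\rho_v$ both vanish, which contradicts $k_*>0$. So $d_u=d_v$, and it follows that $k_e=0$ and $k_0=0$.

Now (12) gives $i=0$, so the zero is the midpoint of its path. Also (13) reads $(r'/r)^{k_*}=1$. Since $r'/r$ has constant term 1, we get $r=r'$. By (8) and (9), every edge at $u$ then joins $u$ and $v$. The same holds at $v$, so $H$ is a bundle. ∎

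**Remark 1.** The critical sets that [1] finds in paths come from eigenangles that are rational multiples of $\pi$. By Theorem 1, the same is true of every proper MPCVS of $H(\mathbf n)$ for almost all $\mathbf n$, whenever $H$ is not a bundle.

## 3 Minimal Perfect Critical Vertex Sets of Subdivided Graphs

Roots of unity impose congruence conditions on the lengths, and infinitely many such conditions must be met together. We first solve any finite number of them, with the order $N$ prescribed. A sieve then deals with the rest.

### 3.1 Model Length Vectors

We define $\boldsymbol\nu(t,N)\in\mathbb Z^E$ and two integers $a,b$, all affine functions of the integers $t$ and $N$. In Cases II and III we fix a spanning tree of $H$ and call the other edges *chords*.

| Case | Skeleton | Special edges | $\boldsymbol\nu$ on the special edges | $a$ | $b$ |
|---|---|---|---|---|---|
| I | a tree | three pendant edges | $t,\ t,\ N-1-2t$ | $2t+1$ | $2N-1-4t$ |
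| II | not a tree, has a pendant edge | a chord, a pendant edge | $t,\ N-t$ | $t$ | $2N+1-2t$ |
| III | not a bundle, no pendant edge | two chords | $t,\ N+1-t$ | $t$ | $N+1-t$ |
| IV | a bundle | three edges | $t,\ t,\ N+1-2t$ | $t$ | $N+1-2t$ |

In Cases I–III, the remaining tree edges get $\nu_e=0$ and the remaining chords get $\nu_e=1$. In Case IV, all remaining edges get $\nu_e=1$.

The special edges exist. Indeed, a tree with $m\ge2$ and no vertex of degree 2 has at least three leaves, and minimum degree at least 3 forces at least two chords. In every case
$$|V(H)|+\sum_e(\nu_e-1)=N.$$

Call $N$ *allowed* if $H$ is not a bundle or $N$ is even. For allowed $N$, the number $b$ is odd in Cases I, II and IV. Call $t$ *admissible at a prime $p$* under the following conditions.

- In Cases I, II and IV: $a\equiv3\pmod 4$ if $p=2$, and $p\nmid a(b+1)$ if $p$ is odd.
- In Case III: $a$ is odd and $4\nmid b$ if $p=2$, and $p\nmid ab$ if $p$ is odd.

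For each $N$, at least one class of $t$ modulo 4 is admissible at 2, and at least $p-2$ classes modulo $p$ are admissible at an odd prime $p$.

**Lemma 4.** *Let $N$ be allowed, let $4\mid W$, and let $t$ be admissible at every prime factor of $W$. Let $\mathbf n\equiv\boldsymbol\nu(t,N)\pmod W$. If $z$ is a root of unity whose order $q\ge3$ divides $W$, then no eigenvector of $H(\mathbf n)$ with parameter $z$ has a zero entry.*

**Proof.** Note that $z^a$ has order $q$, so $z^a\ne\pm1$. Let $\mathfrak p$ be a prime of $\mathbb Q(z)$ above 2. Recall that a root of unity is congruent to 1 modulo $\mathfrak p$ exactly when its order is a power of 2.

*Step 1. In Cases I, II and IV, the following equation, with $z^b\ne-1$, is impossible:*
$$2T(z^a)+T(z^b)=T(z).\tag{14}$$
Clearing denominators gives
$$2(z^{a+b-1}-1)+(z^a-1)(z^b+z^{-1})=0.\tag{15}$$
Modulo $\mathfrak p$, this says that $z^a\equiv1$ or $z^{b+1}\equiv1$. By admissibility, $q$ has no odd prime factor. Hence $4\mid q$, and $-z$ is a Galois conjugate of $z$. Add (15) to its conjugate. Since $a$ and $b$ are odd, the result is $z^{a+b}+z^{a-1}=2$. This forces $z^{a-1}=1$, which contradicts $a\equiv3\pmod4$.

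*Step 2. In Case III, the following equation, with $z^b\ne-1$, is impossible:*
$$T(z^a)+T(z^b)=T(z).\tag{16}$$
Admissibility gives $z^b\ne1$. For a root of unity $w\neq\pm1$, the $\mathfrak p$-adic valuation of $1+w$ is at most half that of 2. Thus $T(w)\equiv1\pmod{\mathfrak p}$, and (16) would give $1+1\equiv1$.

*Step 3. In Cases I–III there is no eigenvector with parameter $z$.* Let $\mathbf y$ be one. The formulas of Section 2.2 give the following for an edge $e=uv$.

- If $\nu_e=0$, then $x_e=1$. So $y(u)=y(v)$ and $J_h+J_{\bar h}=\lambda y(u)$.
- If $\nu_e=1$, then $x_e=z$. So $J_h=y(u)-y(v)$.

The non-special tree edges form a tree $H_0$, possibly a single vertex. It contains every vertex of $H$ except the leaves on the special pendant edges. So $\mathbf y$ has a constant value $Y$ on $V(H_0)$, and $J_h=0$ on the non-special chords.

Sum the last equation of (2) over $V(H_0)$. Since $H_0$ has one more vertex than it has edges, we obtain $\sum J_h=\lambda Y$, where the sum runs over the special half-edges at vertices of $H_0$.

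A special pendant edge supplies one such half-edge, with $\beta_h=zx_e^2\alpha_h$. A special chord has $x_e\ne1$ and equal end values, so $\alpha_h=\alpha_{\bar h}$. It supplies two half-edges, each with $\beta_h=x_e\alpha_h$. Therefore (4) holds with
$$(A_i)=(z^a,z^a,z^b)\quad\text{in Cases I and II},\qquad(A_i)=(z^a,z^a,z^b,z^b)\quad\text{in Case III}.$$

If $Y\ne0$, then (5) is (14) or (16), which is impossible. So $Y=0$. By (4), all special amplitudes vanish; in Case III we use that the last two are equal. Now $\mathbf y$ vanishes on every path that has both its value and $J_h$ equal to zero at one end. This applies to the non-special chords. By (2), it then applies to the edges of $H_0$ one after another, starting from the leaves of $H_0$. So $\mathbf y=\mathbf0$, a contradiction.

*Step 4. Case IV.* Here all $n_e$ are odd. Reversing all the paths is an automorphism, so an eigenvector is the sum of a symmetric part ($\alpha_h=\alpha_{\bar h}$) and an antisymmetric part ($\alpha_h=-\alpha_{\bar h}$). At either vertex of $H$, these parts satisfy (4) with $A_e=x_e$ and $A_e=-x_e$ respectively. In both cases at most one $A_e$ is $-1$, so a nonzero part satisfies (5).

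For the symmetric part, (5) is (14). Hence the eigenvector is antisymmetric, none of its amplitudes is zero, and $z^b\ne1$.

Suppose it has a zero entry. Then (1) gives $z^{n_e-2j}=1$ for some $e$ and $j$, so $q$ is odd. Equation (5), divided by 2, reads
$$1-\frac2{1-z^a}-\frac1{1-z^b}-\frac{m-3}{1-z}+\frac{m-2}{1+z}=0.$$
All denominators are prime to $\mathfrak p$. Reduction modulo $\mathfrak p$ gives
$$1+\frac1{1+z^b}+\frac1{1+z}\equiv0,$$
that is, $z^{b+1}\equiv1$. Hence $q\mid b+1$, which contradicts admissibility. ∎

Apply Proposition 4 to the union of the zero sets of the main factors in $(\mathbb C^\times)^{1+m}$. Let $\mathcal C$ be the resulting finite family of torsion cosets. For $C\in\mathcal C$, let $\Lambda_C$ be the group of integer affine forms $\phi(\mathbf n)=k_0+\mathbf k\cdot\mathbf n$ for which $z^{k_0}\mathbf x^{\mathbf k}$ is constant on $C$.

The rank of $\Lambda_C$ is the codimension of $C$, and it is at least 2. Otherwise $C$ would be the zero set of a main factor, and this factor would divide a nonconstant binomial $z^{k_0}\mathbf x^{\mathbf k}-\zeta$. Substituting the root $\xi$ of Lemma 3 would give $k_f=0$ for all $f\ne e$. Doing this for two different edges $e$ would give $\mathbf k=\mathbf0$, and then $k_0=0$.

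Choose $R\ge1$ such that all the constant values of these monomials, on all $C\in\mathcal C$, are $R$th roots of unity. Then
$$(z,z^{\mathbf n})\in C\quad\Longrightarrow\quad z^{R\phi(\mathbf n)}=1\ \text{ for all }\phi\in\Lambda_C.\tag{17}$$

**Lemma 5.** *For each $C\in\mathcal C$ there is $\phi_C\in\Lambda_C$ such that*
$$\phi_C(\boldsymbol\nu(t,N))=\mu_1t+\mu_2N+\mu_3,$$
*where either $\mu_1\ne0$, or $\mu_1=\mu_2=0$ and $\mu_3\ne0$.*

**Proof.** Suppose not. Then the triples $(\mu_1,\mu_2,\mu_3)$ arising from $\Lambda_C$ form a group on which $\mu_1$ vanishes and $\mu_2$ is injective. So there is a rational number $N_*$ with $\phi(\boldsymbol\nu(t,N_*))=0$ for all $t$ and all $\phi\in\Lambda_C$.

Let $g$ be the denominator of $N_*$, and let $\boldsymbol\delta$ be the coefficient of $t$ in $\boldsymbol\nu$. Then $C$ is stable under the one-parameter subgroups with exponent vectors $(g,g\boldsymbol\nu(0,N_*))$ and $(0,\boldsymbol\delta)$. In particular it contains a point $(1,\boldsymbol\gamma)$, and
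$$\Phi\big(s^g,(\gamma_e\,s^{g\nu_e(0,N_*)}w^{\delta_e})_{e\in E}\big)=0\quad\text{identically in }s,w.\tag{18}$$

Let $e_-$ be the last special edge, and let $E_+$ consist of the other special edges. We have $\delta_e=1$ on $E_+$, $\delta_{e_-}<0$, and $\delta_e=0$ elsewhere. In $\Phi$, put $x_{e_-}=0$, and put $x_e=\gamma_ez^{\nu_e}$ on the non-special edges. Let $\Gamma(z)$ be the coefficient of $\prod_{e\in E_+}x_e^2$ in the result. Since $\Phi$ has degree at most 2 in each $x_e$, the coefficient of $w^{2|E_+|}$ in (18) shows that $\Gamma=0$.

We obtain a contradiction near $z=0$. Expand $\det(I-\Theta X)$ as a signed sum over families of closed walks in $H$ that together use each directed edge at most once. A walk receives a factor $x_e$ for traversing $e$, a factor $\rho_v=O(z)$ for reversing its direction at $v$, and a factor $c_v=1+O(z)$ for any other passage through $v$.

In Cases II–IV, set $z=0$. Only walks without reversals remain, and they can use only $E_+$ and the non-special edges with $\nu_e=0$. These edges contain exactly one cycle, and that cycle contains $E_+$. Its two orientations give the determinant $(1-\prod x_e)^2$, where the product runs over the cycle. So $\Gamma(0)\ne0$.

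In Case I, every family contributing to $\Gamma$ reverses at the two leaves of $E_+$, where $\rho_v=z$. Just one family has no further reversal, namely the single walk from one of these leaves to the other and back. So the coefficient of $z^2$ in $\Gamma$ is nonzero. ∎

### 3.2 Existence of Clean Length Vectors

**Theorem 2.** *Let $H$ be a skeleton with $m\ge2$ edges.*

*(i) As $N\to\infty$ through allowed values, the number of clean length vectors of order $N$ is $N^{m-1-o(1)}$.*

*(ii) There is $c=c(H)>0$ such that, for all large $Z$, at least a fraction $c$ of the length vectors of order at most $Z$ are clean.*

**Proof.** *Step 1: choice of a residue class.* Fix $B\ge\max(4,R)$ with $B>4\sum_C(|\mu_1|+|\mu_3|)$, where the coefficients are those of Lemma 5. For a prime $p$, let $p^{\kappa_p}$ be its least power exceeding $B$. Let $P\ge B$ be sufficiently large in terms of $H$, and put
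$$W=R\prod_{p\le P}p^{\kappa_p}=O(4^P).$$

Let $N$ be allowed. At least a quarter of the classes $t$ modulo $p^{\kappa_p}$ are admissible at $p$. The congruence $\phi_C(\boldsymbol\nu(t,N))\equiv0\pmod{p^{\kappa_p}}$ has at most $|\mu_1|$ solutions. By the Chinese remainder theorem, we can choose $t$ admissible at all $p\le P$ such that
$$p^{\kappa_p}\nmid\phi_C(\boldsymbol\nu(t,N))\qquad(p\le P,\ C\in\mathcal C).\tag{19}$$
Let $\Omega_N$ be the set of length vectors of order $N$ that are congruent to $\boldsymbol\nu(t,N)$ modulo $W$.

*Step 2: a sufficient condition.* We claim that $\mathbf n\in\Omega_N$ is clean if the following two conditions hold.

(a) All $n_e\ge4$, and $\mathbf n$ avoids the hyperplanes of Theorem 1.

(b) There are no $C\in\mathcal C$ and prime $p>P$ such that $p$ divides $\phi(\mathbf n)$ for all $\phi\in\Lambda_C$.

Suppose that an eigenvector with parameter $z$ has a zero entry and is not a combination of loop vectors. Then $z\ne1$, and $z\ne-1$ by Lemma 1. If $H$ is a bundle, then all $n_e$ are odd, so no vertex is a midpoint. Hence, for every $H$, Theorem 1 shows that $z$ is a root of unity, of some order $q\ge3$.

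By Lemma 2, the point $(z,z^{\mathbf n})$ lies in some $C\in\mathcal C$. By (17) and (b), all prime factors of $q$ are at most $P$. By (17) and (19), it follows that $q\mid W$. This contradicts Lemma 4.

*Step 3: counting.* Assume that $N$ is large and $W^2\le N$. Write $\mathbf n=\mathbf n^0+W\mathbf j$, where $\mathbf n^0\in[1,W]^E$ is fixed. Then $\Omega_N$ corresponds to the nonnegative integer vectors $\mathbf j$ with a fixed sum $M=N/W+O(1)$. Dropping the last coordinate identifies $\Omega_N$ with at least a fraction $1/(m-1)!$ of the box $\{0,\dots,M\}^{m-1}$. So it suffices to estimate proportions in this box.

For large $N$, none of our finitely many hyperplanes is the hyperplane of vectors of order $N$. So (a) fails for a proportion $O(1/M)$.

To treat (b), eliminate the last length by means of the order. Each form $\phi$ becomes a linear form $\phi'$ in the first $m-1$ lengths, plus an affine function of $N$. For each $C$, fix two linearly independent forms $\phi_1,\phi_2\in\Lambda_C$. A prime $p>P$ does not divide $W$. Since $P$ is large, reduction modulo $p$ preserves both nonvanishing and independence for the finitely many linear forms used below. There are two cases.

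- **The forms $\phi_1',\phi_2'$ are independent.** Then $p$ divides both $\phi_1(\mathbf n)$ and $\phi_2(\mathbf n)$ for a proportion $O((1/p+1/M)^2)$. After discarding the hyperplane $\phi_1=0$, only primes $p=O(N)$ can occur. The total proportion is $O(1/P+N/M^2+1/M)$.

- **The forms $\phi_1',\phi_2'$ are dependent.** Then some nonzero form in $\Lambda_C$ is an affine function $\Delta_C(N)$ of the order alone, and only primes dividing $\Delta_C(N)$ can occur. If $\phi_C'=0$, then $\mu_1=0$. In that event $\phi_C$ is the nonzero constant $\mu_3$, and no prime $p>P$ occurs. If $\phi_C'\neq0$, then $p$ divides $\phi_C(\mathbf n)$ for a proportion $O(1/p+1/M)$.

Let $\Delta$ be the product of the $\Delta_C$ from the second case. It is a fixed nonzero polynomial, so $\Delta(N)$ has $O(\log N)$ prime factors for large $N$. Altogether, the proportion of vectors in $\Omega_N$ that are not clean is
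$$O\Big(\frac1P+\eta(N)+\frac{W^2\log N}{N}\Big),\qquad\text{where }\ \eta(N)=\sum_{p>P,\ p\mid\Delta(N)}\frac1p.\tag{20}$$

*Step 4: choice of $P$.* For (i), take $P=\log N/\sqrt{\log\log N}$. Then $W=N^{o(1)}$ and
$$\eta(N)=O\Big(\frac{\log N}{P\log P}\Big)=o(1).$$
So almost all of the $N^{m-1-o(1)}$ vectors in $\Omega_N$ are clean. The upper bound $O(N^{m-1})$ is trivial.

For (ii), keep $P$ fixed. The polynomial $\Delta$ has $O(1)$ roots modulo each prime $p>P$, and the prime factors of $\Delta(N)$ are $O(N)$. Hence the average of $\eta(N)$ over $Z/2\le N\le Z$ is $O(1/P+(\log Z)/Z)$. Choose $P$ large enough. Then, for all large $Z$, the bound (20) is at most $1/2$ for at least half of the even $N$ in this range. These orders supply at least a constant times $Z^m$ clean vectors, out of $O(Z^m)$ length vectors in all. ∎

### 3.3 Equivalence Characterization and Examples

**Theorem 3.** *For every skeleton $H$ there is $N_0(H)$ such that the following holds for all $N\ge N_0(H)$. The skeleton $H$ has an omnicontrollable subdivision on exactly $N$ vertices if and only if none of these conditions holds:*

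*(i) $H$ has a loop;*

*(ii) $H=K_2$ and $N$ is not a power of two;*

*(iii) $H$ is a bundle and $N$ is odd.*

*If $H\ne K_2$ has no loop, then the omnicontrollable subdivisions make up a proportion bounded away from zero among the subdivisions of order at most $Z$, as $Z\to\infty$.*

**Proof.** Necessity: In case (i), a loop vector has zero entries. Case (ii) is Proposition 2. In case (iii), the identity $N=2+\sum(n_e-1)$ shows that some $n_e$ is even. The automorphism that reverses all the paths fixes the midpoint of this path. The antisymmetric vectors form a nonzero $\mathbf L$-invariant subspace, and every eigenvector in that subspace vanishes at the midpoint.

Sufficiency: For $K_2$, use Proposition 2. For every other skeleton without loops, both remaining assertions follow from Theorem 2 and Proposition 1. ∎

When loops are present, the clean subdivisions have no critical sets beyond the unavoidable ones. Number the inner vertices of the cycle replacing a loop $e$ as $1,\dots,n_e-1$. Let $S_{e,p}$ be the set of those whose number is not divisible by $p$.

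**Theorem 4.** *Let the skeleton $H$ have $\ell\ge1$ loops. Every subdivision of $H$ needs at least $\ell$ leaders. If $\mathbf n$ is clean, then $\ell$ leaders suffice for $H(\mathbf n)$, and its MPCVSs are exactly the sets $S_{e,p}$, where $e$ is a loop and $p$ is a prime factor of $n_e/\gcd(2,n_e)$. Clean length vectors exist in every large order and form a positive proportion of all length vectors.*

**Proof.** Loop vectors on different loops have disjoint supports. This gives the lower bound.

Let $\mathbf n$ be clean. Every eigenvector support is either the whole vertex set or a disjoint union of supports of loop vectors. So the MPCVSs are the minimal supports of loop vectors.

The loop vector of $e$ and $z$ is supported on the numbers not divisible by the order of $z^2$. This order ranges over the divisors greater than 1 of $n_e/\gcd(2,n_e)$, and the support is minimal exactly when the divisor is prime.

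Vertex 1 lies in every $S_{e,p}$. So one leader at this position on each pendant cycle suffices. The last assertion is Theorem 2. ∎

**Corollary 1.** *Let $G$ be a connected graph that is neither a path nor a cycle, with $\ell$ pendant cycles. The least number of leaders needed by any subdivision of $G$ is $\max(1,\ell)$, and a positive proportion of the subdivisions attain it. Some subdivision is omnicontrollable if and only if $\ell=0$. In that case a positive proportion are omnicontrollable, and they occur in every large allowed order.*

**Proof.** The subdivisions of $G$ correspond to the length vectors of its skeleton that satisfy fixed lower bounds on the $n_e$. Only $O(N^{m-2})$ vectors of order $N$ violate these bounds, which is negligible in both parts of Theorem 2. Now apply Theorems 3 and 4. ∎

For example, the complete graph $K_k$ with $k\ge4$ needs $k-1$ leaders, and the star $K_{1,k}$ with $k\ge3$ also needs $k-1$. Each of them has, in every large order, a subdivision that can be controlled from any one of its vertices.

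## 4 Minimal Perfect Critical Vertex Sets of Spiders with Three Legs

For $H=K_{1,3}$ we can decide, for every length vector, whether a proper MPCVS exists. Let $\mathrm{Sp}(n_1,n_2,n_3)$ be the spider with legs of lengths $n_i\ge1$. Put $N=1+n_1+n_2+n_3$ and $b_i=2n_i+1$. The necessity of condition (i) below is contained in [1, Theorem 4].

**Theorem 5.** *The spider $\mathrm{Sp}(n_1,n_2,n_3)$ is omnicontrollable if and only if*

*(i) $b_1,b_2,b_3$ are pairwise coprime, and*

*(ii) $N$ and $n_1n_2n_3$ have no common odd prime factor.*

**Proof.** Count the center as a vertex of each leg. An eigenvector with a zero entry has a zero on some leg on which it does not vanish identically. Indeed, if it vanishes on a whole leg, then it vanishes at the center.

For $\lambda=0$ the values along a leg are constant. For $\lambda=4$ they are proportional to $1,-3,5,-7,\dots$, read from the leaf. So only parameters $z\ne\pm1$ matter.

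By (1), the value on leg $i$ at distance $j$ from the center is
$$\alpha_i(z^j+z^{b_i-j}).\tag{21}$$
The conditions at the center are (4) with $A_i=z^{b_i}$. Put $A_4=z^{-1}$. These conditions have a nonzero solution exactly when
$$\sum_{i=1}^4(A_i-1)\prod_{k\ne i}(A_k+1)=0.\tag{22}$$
Put $w=-z$ and $u_i=-A_i$. Thus $u_i=w^{b_i}$ for $i\le3$, and $u_4=w^{-1}$. In terms of the elementary symmetric functions $\sigma_k$ of the $u_i$, equation (22) is $2\sigma_4+\sigma_1=2+\sigma_3$. Here $\sigma_4=s^2$, where $s=w^N$. Dividing by $s$, we obtain the equivalent equation
$$2s+\sum_{i=1}^4\frac{u_i}s=\frac2s+\sum_{i=1}^4\frac s{u_i}.\tag{23}$$

Sufficiency: Suppose that an eigenvector has a zero entry. By (21), $w^{b_i-2j}=1$ for some $i$ and $j$. So $w$ has odd order $q>1$. Consider the six roots of unity
$$s,\quad s,\quad u_1/s,\quad u_2/s,\quad u_3/s,\quad u_4/s.$$
Their product is 1, and their sum is real by (23). The automorphism $w\mapsto w^2$ of $\mathbb Q(w)$ commutes with complex conjugation, so the sum of their squares is also real. Hence their first two elementary symmetric functions are real.

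For six numbers of modulus 1 with product 1, the $k$th and $(6-k)$th elementary symmetric functions are complex conjugates. So all these functions are real, and the list is invariant under inversion, with multiplicities.

If $s\ne1$, then $s^{-1}\ne s$, so $s^{-1}$ occurs at least twice among the $u_i/s$. Thus two of the $u_i$ equal 1. Since $u_4\ne1$, the order $q$ divides two of the $b_i$, and (i) fails.

If $s=1$, then $q\mid N$, and $u_1,\dots,u_4$ is invariant under inversion. Since $u_4^{-1}=w\ne u_4$, some $u_i$ with $i\le3$ equals $w$. Then $q\mid n_i$, and (ii) fails.

Necessity: After renumbering, suppose that an odd prime $p$ divides both $b_1$ and $b_2$, or both $n_1$ and $N$. Let $w$ have order $p$. In the first case $A_1=A_2=-1$, so (22) holds. In the second case $s=u_1u_4=u_2u_3=1$, so (23) holds. In either case there is an eigenvector with parameter $-w$. By (21), it vanishes on leg 1 at $j=(b_1-p)/2$. ∎

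**Remark 2.** Condition (ii) detects critical sets that do not lie in two legs. In $\mathrm{Sp}(2,3,6)$, the numbers $b_i=5,7,13$ are pairwise coprime, so no eigenvector vanishes at the center. Give the center the value $-1$, and give the legs, read from their leaves, the values
$$(1,0),\qquad(1,0,-1),\qquad(-1,0,1,1,0,-1).$$
This is an eigenvector with eigenvalue 1, so there is a proper MPCVS containing the center. Thus the two-leg test of [1, Section 4] does not find all MPCVSs of a generalized star.

**Corollary 2.** *As $Z\to\infty$, the proportion of triples in $\{1,\dots,Z\}^3$ that give an omnicontrollable spider tends to*
$$\prod_{p\text{ odd prime}}\Big(1-\frac{6p-8}{p^3}\Big)\approx0.39.$$

**Proof.** Work with $(b_1,b_2,b_3)$ modulo an odd prime $p$. Condition (i) excludes the three coordinate axes, which contain $3p-2$ points. Condition (ii) excludes the three lines $b_i=1$, $b_j+b_k=0$, which contain $3p-3$ points. The two sets share three points, so $6p-8$ classes are excluded.

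The Chinese remainder theorem handles the primes up to any fixed $P$. The larger primes exclude a proportion
$$O\Big(\sum_{P<p\le2Z+1}(1/p+1/Z)^2\Big)=O(1/P+1/Z).$$
Let $Z\to\infty$, and then let $P\to\infty$. ∎

**Corollary 3.** *An omnicontrollable tree on $N\ge1$ vertices exists if and only if $N\notin\{3,5,6\}$.*

**Proof.** A tree on 3, 5 or 6 vertices is a path, or is $\mathrm{Sp}(1,2,2)$, or has two leaves with a common neighbor. The first two possibilities are excluded by Proposition 2 and Theorem 5. In the third, the two leaves support an eigenvector.

For $N=1,2,4,8$, take a path. For $N=7$, take $\mathrm{Sp}(1,2,3)$.

Let $N\ge9$ and $n_3=N-1-n_1-n_2$. Then $b_3=2N+1-b_1-b_2$, and condition (ii) says that no odd prime divides both $N$ and $n_1n_2(n_1+n_2+1)$. Provided that $n_3\ge1$, Theorem 5 gives the following table.

| $(n_1,n_2)$ | The spider is omnicontrollable unless |
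|---|---|
| $(3,4)$ | $3\mid N$, or $N\equiv4\pmod7$ |
| $(2,3)$ | $3\mid N$, or $N\equiv3\pmod5$, or $N\equiv2\pmod7$ |
| $(1,3)$ | $3\mid N$, or $5\mid N$, or $N\equiv1\pmod7$ |
| $(1,2)$ | $N\equiv2\pmod3$, or $N\equiv1\pmod5$ |
| $(2,5)$ | $5\mid N$, or $N\equiv2\pmod{11}$ |
| $(4,5)$ | $5\mid N$, or $N\equiv2\pmod3$, or $N\equiv4\pmod{11}$ |

Suppose that $3\nmid N$. If the first two rows fail, then $N\equiv4\pmod7$ and $N\equiv3\pmod5$, so the third row succeeds.

Suppose that $3\mid N$. If the fourth row fails, then $N\equiv1\pmod5$ and $N\ge21$, so one of the last two rows succeeds. ∎

## 5 Conclusion

For a connected graph other than a cycle, pendant cycles are the only obstruction to omnicontrollability that survives every subdivision, and when they are present one leader on each is enough for a suitable subdivision. Theorem 3 determines the large orders in which omnicontrollable subdivisions exist. It also shows that the path is the only topological type for which they exist but have density zero. For three-legged spiders, Theorem 5 gives a complete criterion, and with it all possible orders of omnicontrollable trees.

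We have not estimated $N_0(H)$ or $c(H)$. It remains open whether a number of inserted vertices polynomial in $m$ always suffices when there is no pendant cycle.
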